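# Online Robust Mean Estimation with Few Sensors via Posterior Compression

Claude

*Autonomous unpublished manuscript*

**Abstract.** In online robust mean estimation, $n$ sensors report one block of coordinates per round, an $\epsilon$ fraction of them is malicious, and each block of the mean must be estimated before the next is seen. In known guarantees, $n$ grows at least linearly with the total number of coordinates. We show that $n$ is governed instead by the metric entropy $H$ of the set of possible means, as it is offline. We assume only that the noise has covariance at most $\sigma^2I$, and allow any dependence between rounds. Then $O(H^2/\epsilon)$ sensors give the optimal total error $O(\sigma\sqrt\epsilon)$, whatever the horizon $T$ and the dimension. For every fixed $\eta>0$, $O((H^{1+\eta}+H\log T)/\epsilon)$ sensors also suffice, which nearly matches the worst-case offline requirement $\Omega(H/\epsilon)$. The result is information-theoretic.

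## 1 Introduction

Consider estimating a vector $\mu=(\mu[1],\dots,\mu[T])\in\mathbb R^M$ one block at a time, under the cumulative loss

$$\|\hat\mu-\mu\|^2=\sum_{t=1}^T\|\hat\mu[t]-\mu[t]\|^2.$$

Each of $n$ sensors holds an independent noisy copy of $\mu$ and reveals its block $t$ in round $t$. An adversary who has seen all the data, including future blocks, controls $\epsilon n$ sensors. The estimate $\hat\mu[t]$ is final once round $t$ ends.

**Online Estimation by Filtering.** Kane, Diakonikolas, Xiao and Liu [KDXL24] introduced this model. For noise with covariance at most $\sigma^2I$, they obtain error $O(\sigma\sqrt\epsilon\log T)$. They ask whether an error independent of $T$ can be reached with statistical and computational efficiency.

We study the statistical side of this question in a regime that filtering does not reach. A filter needs the clean sample covariance to be bounded, which for isotropic noise forces $n\gtrsim M\ge T$. A fixed network therefore loses its guarantee once it has run for long enough.

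Offline, structure removes this obstacle. If $\mu$ belongs to a set of metric entropy $H$, then $O(H/\epsilon)$ sensors suffice for any $M$. Sparse, smooth and piecewise constant trajectories are examples. *Does entropy control the online problem too?*

**Overview of Our Approach.** By minimax duality, it is enough to bound the loss of the posterior mean under an arbitrary prior. This loss is the total squared amount by which the posterior later revises blocks that have already been committed.

Revisions are uncorrelated with every sensor's past reports, but they are correlated with the truth. If they were large, an honest sensor's noise would have to align with them. That could happen if they carried much information about the noise. We show that the revisions can be approximately described with little more than $H$ nats, plus the cost of recording when they occur. Such a description cannot align with most honest sensors.

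**Contributions.**

- We give a high-probability online guarantee for every totally bounded class of means, under strong contamination, heavy tails and arbitrary dependence across rounds (Theorem 1).
- Neither the error nor the number of sensors has to depend on $T$ or $M$ (Corollary 1). The offline entropy bound is also matched up to logarithmic factors (Corollary 2).
- We prove a compression bound for posterior means along an arbitrary filtration (Lemma 4).

**Table 1.** Guarantees for $\sigma=1$ and constant confidence, up to constants. Here $H$ is the entropy at scale $\sqrt\epsilon$ and $d$ is the block size. Only the filter runs in polynomial time.

| Method | Sensors | Error |
|---|---|---|
| Offline tournament | $H/\epsilon$ | $\sqrt\epsilon$ |
| Online filter [KDXL24] | $\mathrm{poly}(M,1/\epsilon)$ | $\sqrt\epsilon\log T$ |
| Independent rounds, $q\ge4$ moments [KDXL24] | $2^{O(Td^2)}\mathrm{poly}(1/\epsilon)$ | $\epsilon^{1-1/q}$ |
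| Tournament with version-space averaging [FHQR24] | $H/\epsilon$ | $\sqrt{\epsilon H}$ |
| **This work** | $H^2/\epsilon$ | $\sqrt\epsilon$ |
| **This work**, any fixed $k$ | $(H^{1+1/k}+H\log T)/\epsilon$ | $\sqrt\epsilon$ |

## 2 Related Work

**Robust Estimation and Entropy.** Optimal offline rates under bounded covariance are known [LM19, DKP20]. Entropy bounds follow from tournaments of pairwise tests [Bir83, LM19]. The closest online work is [KDXL24]. Its bounds without a factor $\log T$ assume independent rounds and exponentially many sensors. Our splitting of time into levels is related to its recursive analysis, but our number of levels does not depend on $T$.

**Connection to Sequential Prediction.** Entropy controls the cumulative risk of Bayes mixtures when the likelihood is known [YB99]. In our model the noise law is unknown, and past noise may predict future noise. Foster, Han, Qian and Rakhlin [FHQR24] convert offline estimators into online ones. For a class of size $e^H$ their conversion multiplies the squared error by $H$, and they show that black-box conversions cannot avoid this.

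**Remark 1.** We avoid that factor by using the identities of the sensors across rounds.

**Connection to Information-Theoretic Generalization.** An output that carries little information about a sample cannot overfit it [RZ16, BMNSY18]. We apply this principle to a transcript that exists only in the analysis. The transcript passes through Gaussian channels, which were used to decompose measures at a small entropy cost in [Eld20, EM22]. Minimax duality and symmetrization by conditionally independent copies are standard in online learning [RST15].

## 3 Preliminaries

Norms are Euclidean and logarithms are natural. For a set $A$ of rounds, $z[A]$ is the vector $z$ with all blocks outside $A$ set to zero. Blocks may have different sizes. The constants $C,C_1,C_2$ are universal.

**Definition 1 (Online Strong Contamination).** An adversary inspects $Y_1,\dots,Y_n\in\mathbb R^M$ and replaces at most $\epsilon n$ of them arbitrarily. An estimator is *online* if its block $t$ depends only on the first $t$ blocks of the resulting vectors.

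**Definition 2 (Geometric Median).** Given points $z_a$ with probability weights $p_a$, a geometric median is a minimizer of $z\mapsto\sum_ap_a\|z-z_a\|$.

**Assumption 1 (Bounded Covariance).** The $Y_i$ are independent, with common mean $\mu$ and $\mathrm{Cov}(Y_i)\preceq\sigma^2I$, where $\sigma>0$.

**Assumption 2 (Finite Cover).** A known set $\Theta\subset\mathbb R^M$ with $|\Theta|\le e^H$, $H\ge1$, has a point within distance $\alpha$ of $\mu$.

Fix a failure probability $\beta\in(0,1)$ and an integer $1\le k\le2H$. Put

$$L=H^{1+1/k}+H\min\{H,\log 2T\}+\log(1/\beta),\qquad \Lambda=3\cdot10^5k.$$

## 4 The Estimator

**Grouping and Rounding.** Set

$$N=\lceil10\epsilon n+C_1k^2L\rceil,\qquad b=\lfloor n/N\rfloor,\qquad r=2\sqrt{\sigma^2/b+\alpha^2},$$

where $C_1$ is sufficiently large. From now on the data, $\mu$ and $\Theta$ are measured in units of $r$.

Take a cube with corners in the lattice $M^{-1/2}\mathbb Z^M$ that contains every point within $\sqrt{4NM/\beta}$ of $\Theta$. Let $\mathcal X$ be its set of lattice points. Form $N$ disjoint groups of $b$ sensors. Let $X_i$ be the average report of group $i$, rounded coordinatewise to $\mathcal X$. These operations are online.

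An *instance* consists of a point $\theta\in\Theta$, independent vectors $\xi_1,\dots,\xi_N$ with $\mathbb E\xi_i\xi_i^\top\preceq I$, and a random $X\in\mathcal X^N$ that may depend on them arbitrarily. Index $i$ is *clean* if $X_i=\theta+\xi_i$. Let $\mathcal E$ be the event that

1. at least $0.9N$ indices are clean, and
2. for every $v=(\theta'-\theta)[\le t]$ with $\theta'\in\Theta$ and $t\le T$, more than $N/2$ indices satisfy $|\langle v,X_i-\theta\rangle|\le4\|v\|$.

**Lemma 1.** *If $N\le n$, grouping and rounding produce an instance with $\|\theta-\mu\|\le\alpha/r$ and $\mathbb P(\mathcal E)\ge1-\beta/2$.*

**A Finite Game.** An *admissible law* is a finite mixture of instances, each conditioned on some subevent of $\mathcal E$ of probability at least $\beta/2$. Let $\mathcal A$ be the finite set of online maps $\mathcal X^N\to\mathcal X$. A map $a$ *fails* if $\|a(X)-\theta\|>\sqrt\Lambda+1$.

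> **Algorithm 1.**
>
> Before seeing data, choose a distribution $p$ on $\mathcal A$ that minimizes the supremum, over admissible laws, of the failure probability.
>
> In each round $t$:
> 1. Compute $X_1[t],\dots,X_N[t]$.
> 2. Output a geometric median of the points $a(X)[t]$, $a\in\mathcal A$, with weights $p_a$.

Using the geometric median to boost confidence is classical [Min15]. It is applied to one block of coordinates at a time in [AHJ+21].

## 5 Error Guarantees

**Theorem 1 (Online Estimation at the Entropy Rate).** *Suppose Assumptions 1 and 2 hold, $\epsilon\le1/20$ and $n\ge Ck^2L$. Against every adversary, with probability at least $1-\beta$, Algorithm 1 satisfies (in the original units)*

$$\sum_{t=1}^T\|\hat\mu[t]-\mu[t]\|^2\le Ck\,(\alpha^2+\sigma^2\epsilon)+Ck^3\,\frac{\sigma^2L}{n}.$$

**Corollary 1 (Optimal Error with Few Sensors).** *Let $\alpha\le\sigma\sqrt\epsilon$. The error $\|\hat\mu-\mu\|$ is $O(\sigma\sqrt{k\epsilon})$ once $n\ge Ck^2L/\epsilon$. In particular, $O((H^2+\log(1/\beta))/\epsilon)$ sensors give error $O(\sigma\sqrt\epsilon)$ for all $T$ and $M$.*

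**Corollary 2 (Choice of $k$).** *For $k=\lceil\log2H\rceil$, the loss in Theorem 1 is*

$$O\!\left((\alpha^2+\sigma^2\epsilon)\log2H+\sigma^2\,\frac{H\log2T+\log(1/\beta)}{n}\,\log^3 2H\right).$$

Even offline, a loss of order $\sigma^2(\epsilon+H/n)$ is unavoidable in the worst case over classes of entropy $H$. The first term comes from the usual two-point contamination argument, and the second from Gaussian noise on a scaled hypercube.

For example, $q$-sparse means of norm at most $R$ have $H\le q\log(eM/q)+q\log(1+2R/\alpha)$. Trajectories in $\mathbb R^d$ of norm at most $R$ with $q$ change points have $H\le q\log T+(q+1)d\log(1+2R/\alpha)$. With the other parameters fixed, a number of sensors polylogarithmic in $T$ suffices in both cases.

### 5.1 Proof Outline

Fix an admissible law, under which $\theta$ is random. We show that the running posterior mean has loss at most $\Lambda$ with probability at least $3/4$. We first slow down the arrival of information.

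**Lemma 2 (Gradual Revelation).** *One can add independent coins and insert rounds with empty blocks, so that time runs over $s=1,\dots,S$, and find a filtration $(\mathcal F_s)_{s=0}^S$ of finite $\sigma$-fields as follows. Let $\pi_s$ be the posterior of $\theta$ given $\mathcal F_s$, and let $m_s$ be its mean.*

*(a) $X[\le s]$ is $\mathcal F_s$-measurable, and $y[s]:=m_s[s]$ is a function of $X[\le s]$.*

*(b) $\pi_s\le4\pi_{s-1}$.*

*(c) $\|(\theta'-\theta'')[\le s]\|\le8$ for all $\theta',\theta''$ in the support of $\pi_s$.*

Put $J=\lceil\Lambda H\rceil$, $K=\lceil J^{1/k}\rceil$ and $h=C_2\min\{H,\log2T\}$. Consider stopping times $\rho_0\le\dots\le\rho_J$ and $\mathcal F_{\rho_{j-1}}$-measurable windows $A_j\subseteq[1,\rho_{j-1}]$. With the convention $m_{\rho_{J+1}}=\theta$, write

$$\Delta_j=(m_{\rho_j}-m_{\rho_{j-1}})[A_j],\qquad \delta_j=\|(m_{\rho_j}-m_{\rho_{j-1}})[\le\rho_{j-1}]\|^2.$$

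We call these data a *level* if:

- **(L1)** each $A_j$ takes at most $e^h$ values;
- **(L2)** $\sum_{j=1}^J\mathbb E\|(\theta-m_{\rho_j})[A_j]\|^2\le2K\Lambda$;
- **(L3)** $\mathbb E[\sum_{l=j+1}^{J+1}\delta_l\mid\mathcal F_{\rho_j}]\le2\Lambda$ for $0\le j\le J$.

The *energy* of the level is $Q=\sum_{j=1}^J\mathbb E\|\Delta_j\|^2$.

**Lemma 3 (Splitting the Loss).** *There are $k$ levels, with energies $Q_0,\dots,Q_{k-1}$, such that*

$$\mathbb P(\|y-\theta\|^2>\Lambda)\le\frac3\Lambda\Big(72+2k+\sum_\ell Q_\ell\Big).$$

Next we describe a level by a short transcript. Let $\omega$ denote all the randomness so far, including the mixture index and the $\xi_i$. Put $x_j=m_{\rho_j}[A_j]$. Given $\omega$, draw $x_j'$ from the conditional law of $x_j$ given $\mathcal F_{\rho_{j-1}}$, independently for each $j$. With independent standard Gaussians $W_j,W_j'$ in $\mathbb R^M$ and $\gamma=16HK\Lambda$, set

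$$Z_j=\sqrt\gamma\,x_j+W_j,\qquad Z_j'=\sqrt\gamma\,x_j'+W_j'.$$

Let $G_j=(A_1,Z_1,\dots,A_{j-1},Z_{j-1},A_j)$. Write $\hat x_j=\mathbb E[x_j\mid G_j,Z_j]=f_j(G_j,Z_j)$, and put $\hat x_j'=f_j(G_j,Z_j')$. The transcript is $\mathcal Z=(A_j,Z_j,Z_j')_{j\le J}$.

**Lemma 4 (Compressing Posterior Means).** *For every level,*

$$\sum_j\mathbb E\|x_j-\hat x_j\|^2\le1,\qquad I(\omega;\mathcal Z)\le Jh+10HK\Lambda.$$

This information is much smaller than $N$. Most clean groups therefore have noise of ordinary size along the directions $\hat x_j-\hat x_j'$. Comparing with one such group gives the last lemma.

**Lemma 5 (Bounding the Energy).** *Every level has $Q\le20000$.*

## 6 Conclusion

Metric entropy controls online robust mean estimation, even with heavy-tailed noise that is dependent over time. For every totally bounded class, error $O(\sigma\sqrt\epsilon)$ is attained with a number of sensors that depends only on the entropy, $\epsilon$ and the confidence.

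## 7 Limitation

Algorithm 1 solves a very large game and is not computationally efficient. It needs $\sigma$, $\alpha$ and $\epsilon$ as inputs, and the constants are not optimized. We do not know whether exactly $O(H/\epsilon)$ sensors suffice for error $O(\sigma\sqrt\epsilon)$.

# Missing Proofs

## A Useful Facts

**Fact 1** (cf. [Min15]). *If $g$ is a geometric median and the set $B$ has weight at least $3/4$, then $\|g-z\|^2\le16\sum_{a\in B}p_a\|z_a-z\|^2$ for every $z$.*

Indeed, optimality and the triangle inequality give

$$0\ge\sum_ap_a(\|z_a-g\|-\|z_a-z\|)\ge\tfrac12\|g-z\|-2\sum_{a\in B}p_a\|z_a-z\|.$$

Now apply Cauchy–Schwarz.

**Fact 2 (I-MMSE** [GSV05]**).** *Let $x$ be square integrable, and let $W$ be a standard Gaussian independent of $(x,G)$. Then $D(\nu)=\mathbb E\|x-\mathbb E[x\mid G,\sqrt\nu x+W]\|^2$ is nonincreasing, and*

$$I(x;\sqrt\gamma x+W\mid G)=\tfrac12\int_0^\gamma D(\nu)\,d\nu.$$

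**Fact 3.** *For laws $P,P'$ and an event $B$, $P(B)\log(1/P'(B))\le\mathrm{KL}(P\|P')+\log2$.* This follows from data processing.

**Fact 4.** *Among $N$ independent events of probability at most $1/16$, at least $N/4$ occur with probability at most $e^{-N/15}$.* This follows from Hoeffding's inequality.

**Fact 5** ([dlP99]). *If $(c_j)$ is adapted and each $c_j$ is symmetric given the past, then $\mathbb E\exp(\lambda\sum_jc_j-\frac{\lambda^2}2\sum_jc_j^2)\le1$ for every $\lambda$.* This follows from $\cosh z\le e^{z^2/2}$.

## B Proof of Lemma 1

Choose $\theta\in\Theta$ within $\alpha/r$ of $\mu$. Let $\bar Y_i$ be the average of group $i$ before corruption. For a unit vector $v$,

$$\mathbb E\langle v,\bar Y_i-\theta\rangle^2\le(\sigma^2/b+\alpha^2)/r^2=1/4.$$

Let $\theta+\xi_i$ be $\bar Y_i$ rounded to the full lattice. Rounding moves a vector by at most $1/2$, so $\mathbb E\xi_i\xi_i^\top\preceq I$.

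By Markov's inequality, with probability at least $1-\beta/4$ all $\xi_i$ have norm at most $\sqrt{4NM/\beta}$. In that case every group without a corrupted sensor is clean. At most $\epsilon n\le N/10$ groups contain a corrupted sensor.

There are at most $Te^H$ vectors $v$ in the definition of $\mathcal E$. By Markov's inequality and Fact 4, except with probability $Te^{H-N/15}$, each of them has fewer than $N/4$ indices with $|\langle v,\xi_i\rangle|>4\|v\|$. This is enough when $\log2T\le H$. For longer horizons we use the following bound, which is free of $T$.

Fix $\theta'$, and let $v_t=(\theta'-\theta)[\le t]$. The only use of condition 2 is to prove Lemma 2(c). For that purpose it is needed only at the **first** $t$ with $\|v_t\|>8$, if there is one. **We therefore impose condition 2 only at this $t$ for each $\theta'$, and $\mathcal E$ has this meaning throughout the paper.** There are then at most $e^H$ vectors, and the exceptional probability is at most $e^{H-N/15}\le\beta/4$.

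Outside the two exceptional events, each of these vectors has more than $0.65N$ clean indices that satisfy the required inequality. ∎

## C Proof of Lemma 2

Each block of $X$ takes finitely many values, so it can be revealed by finitely many yes/no questions. Let $q$ be the conditional probability of the less likely answer to the current question. If $q=0$ or $q\ge1/4$, reveal the answer.

Otherwise, use a coin. When the likely answer is true, announce it with probability $1/(2(1-q))$, and in all other cases stay silent. Both outcomes have probability $1/2$, and silence doubles $q$. Repeat until the answer is known.

This takes boundedly many steps, and we pad each round to a fixed length. Attach the block to the last step of its round, and empty blocks to the other steps. At that last step, the history determines $X[\le s]$ and otherwise depends only on independent coins. This gives (a). Every possible outcome of a step has conditional probability at least $1/4$, so Bayes' rule gives (b).

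For (c), suppose that $\theta',\theta''$ are in the support of $\pi_s$ and violate the bound. Let $t\le s$ be the first time at which $v=(\theta'-\theta'')[\le t]$ has norm above $8$. Both points satisfy condition 2 for $\pm v$ with the same $X[\le t]$. The two majorities share an index $i$, so

$$\|v\|^2=\langle v,X_i-\theta''\rangle-\langle v,X_i-\theta'\rangle\le8\|v\|,$$

a contradiction. ∎

## D Proof of Lemma 3

We repeatedly use that increments of the martingale $m$ between ordered stopping times, together with the final remainder $\theta-m$, are conditionally orthogonal.

**Cells.** Let $v_s=\mathbb E[\|\theta[s]-y[s]\|^2\mid\mathcal F_s]$, which is at most $64$. Put $s_0=0$. Let $s_c$ be the first $s>s_{c-1}$ with

$$\mathbb E\big[\|(\theta-m_s)[(s_{c-1},s]]\|^2\mid\mathcal F_s\big]\ge1/H,\tag{1}$$

or $S$ if there is none. Let $\tau$ be the minimum of $s_J$ and the first time at which $v_1+\dots+v_s\ge\Lambda$. Then $\sum_{s\le\tau}v_s\le\Lambda+64$.

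Put $\tau_c=s_c\wedge\tau$, so that $\tau_c=\tau$ for $c\ge J$. Cell $c$ is the interval $(\tau_{c-1},\tau_c]$. Whether $t$ belongs to it is $\mathcal F_{t-1}$-measurable. Define

$$\mathsf{Err}=\mathbb E\|(\theta-y)[\le\tau]\|^2=\mathbb E\sum_{s\le\tau}v_s.$$

If $\tau<S$, then either $\sum_{s\le\tau}v_s\ge\Lambda$, or all $J$ cells ended by rule (1). In the second case,

$$\sum_{c\le J}\mathbb E\big[\|(\theta-m_{\tau_c})[(\tau_{c-1},\tau_c]]\|^2\mid\mathcal F_{\tau_c}\big]\ge J/H\ge\Lambda.$$

By orthogonality the left side has expectation at most $\mathsf{Err}$. Markov's inequality gives $\mathbb P(\tau<S)\le2\,\mathsf{Err}/\Lambda$, and hence

$$\mathbb P(\|y-\theta\|^2>\Lambda)\le3\,\mathsf{Err}/\Lambda.\tag{2}$$

**Levels.** For $0\le\ell<k$, put $\rho_j=\tau_{jK^\ell}$ and

$$\bar A_j=(\rho_{K\lfloor(j-1)/K\rfloor},\ \rho_{j-1}].$$

Suppose $t$ lies in cell $c$. At level $\ell$, the increments whose windows $\bar A_j$ contain $t$ run from time $\tau_{K^\ell\lceil c/K^\ell\rceil}$ to time $\tau_{K^{\ell+1}\lceil c/K^{\ell+1}\rceil}$. Increments with $j>J$ vanish. Since $K^k\ge J$, the levels together cover the period from $\tau_c$ to $\tau$ exactly once.

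Let $\bar Q_\ell$ be the energy computed with the windows $\bar A_j$. Let $B_s$ be the part of the cell of $s$ that precedes $s$. Orthogonality, applied to each block $t$, yields

$$\mathsf{Err}=\mathbb E\sum_{s\le\tau}\|(m_s-m_{s-1})[B_s]\|^2+\sum_\ell\bar Q_\ell+\mathbb E\|(\theta-m_\tau)[\le\tau]\|^2.\tag{3}$$

The last term is at most $64$ by Lemma 2(c).

For the first term, the total variance of $\theta[B_s]$ under $\pi_{s-1}$ is below $1/H$, because the cell has not yet ended. Cauchy–Schwarz gives

$$\|(m_s-m_{s-1})[B_s]\|^2\le\frac{\chi^2(\pi_s\|\pi_{s-1})}H\le\frac{8\,\mathrm{KL}(\pi_s\|\pi_{s-1})}H.$$

The second step uses Lemma 2(b) and the inequality $z\log z-z+1\ge(z-1)^2/8$ on $[0,4]$. The expected divergences sum to at most the entropy of $\theta$, which is at most $H$. So the first term of (3) is at most $8$.

**Trimming the Windows.** For each pair $\theta',\theta''\in\Theta$, let $\phi(t)=\min\{64,\|(\theta'-\theta'')[\le t]\|^2\}$. Mark $t$ if $\lfloor J\phi(t)\rfloor\ne\lfloor J\phi(t-1)\rfloor$ for some pair. At most $T'=\min\{T,64Je^{2H}\}$ times are marked.

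Let $A_j$ be the smallest interval containing the marked times of $\bar A_j$, or the empty set if there are none. It takes at most $(T'+1)^2$ values. Since $k\le2H$, we have $J=O(H^2)$, and (L1) follows.

The set $\bar A_j\setminus A_j$ consists of at most two unmarked intervals. By Lemma 2(c), any two points in the support of $\pi_{\rho_{j-1}}$ have squared distance at most $2/J$ on this set. Both $m_{\rho_j}$ and $m_{\rho_{j-1}}$ are averages of such points. Thus $\bar Q_\ell\le Q_\ell+2$. With (2) and (3), this proves the inequality of the lemma.

**The Remaining Conditions.** At a given level, each $t\le\tau$ lies in at most $K$ windows $\bar A_j$. The event $t\in\bar A_j$ belongs to $\mathcal F_{t-1}$ and implies $t\le\rho_j$. Hence the sum in (L2) is at most $K\,\mathsf{Err}\le2K\Lambda$.

For (L3), consider each block $t$ separately and use orthogonality. The blocks $t\le\rho_j$ contribute at most their total variance given $\mathcal F_{\rho_j}$, which is at most $64$. A block with $\rho_j<t\le\tau$ contributes only increments after time $t$, and their total expectation given $\mathcal F_t$ is at most $v_t$. Later blocks contribute nothing. The total is at most $\Lambda+128\le2\Lambda$. ∎

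## E Proof of Lemma 4

Let $\mathcal H_j$ be generated by $\mathcal F_{\rho_j}$ and $(x_l',W_l,W_l')_{l\le j}$. Given $\mathcal F_{\rho_j}$, these extra variables are independent of $\omega$. Therefore $\mathbb E[\theta\mid\mathcal H_j]=m_{\rho_j}$. Also, $G_j$ is $\mathcal H_{j-1}$-measurable, and

$$(x_j,W_j)\ \text{ and }\ (x_j',W_j')\ \text{ are i.i.d. given }\mathcal H_{j-1}.\tag{4}$$

Fix $j$. For $\nu\in[0,\gamma]$, put $Z(\nu)=\sqrt\nu x_j+W_j$ and

$$\hat x(\nu)=\mathbb E[x_j\mid G_j,Z(\nu)],\qquad\tilde x(\nu)=\mathbb E[x_j\mid G_j,Z(\nu),\theta].$$

Define

$$D_j(\nu)=\mathbb E\|x_j-\hat x(\nu)\|^2,\quad \kappa_j(\nu)=\mathbb E\|\tilde x(\nu)-\hat x(\nu)\|^2,\quad V_j=\mathbb E\|\theta[A_j]-x_j\|^2.$$

By Pythagoras, $\mathbb E\|x_j-\tilde x(\nu)\|^2=D_j(\nu)-\kappa_j(\nu)$. Since $W_j$ is independent of $(\theta,x_j,G_j)$, two applications of Fact 2 give

$$I(\theta;Z_j\mid G_j)=I(x_j;Z_j\mid G_j)-I(x_j;Z_j\mid G_j,\theta)=\tfrac12\int_0^\gamma\kappa_j.$$

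The chain rule now shows that $\sum_j\int_0^\gamma\kappa_j\le2H$.

The vector $\theta[A_j]-x_j$ is orthogonal in $L^2$ to every $\mathcal H_j$-measurable vector. The vector $\theta[A_j]-\hat x(\nu)$ is a function of $(G_j,Z(\nu),\theta)$. Using these two facts in turn, and dropping the argument $\nu$,

$$D_j=\mathbb E\langle\theta[A_j]-\hat x,\ x_j-\hat x\rangle=\mathbb E\langle\theta[A_j]-\hat x,\ \tilde x-\hat x\rangle\le\sqrt{(V_j+D_j)\kappa_j}.$$

It follows that $D_j\le\kappa_j+\sqrt{V_j\kappa_j}$. Integrate, sum over $j$, and use Cauchy–Schwarz and (L2):

$$\sum_jI(x_j;Z_j\mid G_j)=\tfrac12\sum_j\int_0^\gamma D_j\le H+\tfrac12\sqrt{2H\cdot2K\Lambda\gamma}\le5HK\Lambda.\tag{5}$$

Since $D_j$ is nonincreasing, $\sum_jD_j(\gamma)\le10HK\Lambda/\gamma\le1$. This is the first claim.

For the second, expand $I(\omega,x_1',\dots,x_J';\mathcal Z)$ by the chain rule in the order $A_1,Z_1,Z_1',A_2,\dots$. Each $A_j$ contributes at most $h$. Write $\mathsf h$ for differential entropy. Conditioning reduces entropy, so $Z_j$ contributes at most

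$$\mathsf h(Z_j\mid G_j)-\mathsf h(W_j)=I(x_j;Z_j\mid G_j).$$

The same bound holds for $Z_j'$, because $(G_j,Z_j')$ and $(G_j,Z_j)$ have the same law by (4). Now apply (5). ∎

## F Proof of Lemma 5

Put $d_j=\hat x_j-\hat x_j'$, $u_j=\sum_{l\le j}d_l$ and $U=\sum_j\mathbb E\|d_j\|^2$. The vector $d_j$ is supported on $A_j$. By (4), it is symmetric given $\mathcal H_{j-1}$.

Let $\Delta_j'=x_j'-m_{\rho_{j-1}}[A_j]$, and define $e_j$ by $d_j=\Delta_j-\Delta_j'+e_j$. Given $\mathcal H_{j-1}$, the vectors $\Delta_j$ and $\Delta_j'$ are i.i.d., centered and of norm at most $8$. Lemma 4 and (4) give

$$\sum_j\mathbb E\|e_j\|^2\le4,\qquad\sqrt U\le\sqrt{2Q}+2.\tag{6}$$

Let $g_j=\langle d_j,\theta-m_{\rho_{j-1}}\rangle$. By Lemma 2(c), $|g_j|\le8\|d_j\|$. We bound $\sum_jg_j$ from both sides on a likely event.

**Most Groups Are Typical.** The matrix $\Gamma=u_Ju_J^\top+\sum_jd_jd_j^\top$ is a function of $\mathcal Z$, and $\mathbb E\operatorname{tr}\Gamma=2U$. Call $i$ *typical* if $\xi_i^\top\Gamma\xi_i\le16\operatorname{tr}\Gamma$. Let $\mathcal T$ be the event that fewer than $N/4$ indices are atypical.

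Let $\iota$ be the mixture index. We compare the law of $(\iota,\xi,\mathcal Z)$ with a reference law. In the reference, $\iota$ has the same distribution, $\xi$ is drawn from the *unconditioned* instance $\iota$, and $\mathcal Z$ is independent of both with its true marginal.

Under the reference, $\mathcal T^c$ has probability at most $e^{-N/15}$, by Markov's inequality and Fact 4. The divergence of the true law from the reference is at most $\log(2/\beta)+I(\omega;\mathcal Z)$. Fact 3 and Lemma 4 give

$$\mathbb P(\mathcal T^c)\le\frac{15\,(Jh+10HK\Lambda+\log(4/\beta))}N\le\frac1{8\Lambda}.\tag{7}$$

For the last step, $K=O(H^{1/k})$, so the numerator is $O(kL)$, while $N\ge C_1k^2L$.

**Upper Bound.** Let $c_{ij}=\langle d_j,X_i-m_{\rho_{j-1}}\rangle$. The vector $(X_i-m_{\rho_{j-1}})[A_j]$ is $\mathcal H_{j-1}$-measurable, so $c_{ij}$ is adapted and conditionally symmetric. This holds for every $i$, clean or not. For $\lambda>0$, Fact 5 shows that

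$$\Psi_i=\exp\Big(\lambda\sum_jc_{ij}-\frac{\lambda^2}2\sum_jc_{ij}^2\Big)$$

has mean at most $1$. Let $\bar\Psi$ be the average of the $\Psi_i$.

On $\mathcal T$, more than $N/2$ indices are both clean and typical. One of them has $\Psi_i\le2\bar\Psi$. For this index $c_{ij}=g_j+\langle d_j,\xi_i\rangle$, and typicality gives

$$|\langle u_J,\xi_i\rangle|\le4\sqrt{\operatorname{tr}\Gamma},\qquad\sum_jc_{ij}^2\le128\sum_j\|d_j\|^2+32\operatorname{tr}\Gamma\le160\operatorname{tr}\Gamma.$$

Since $\log\Psi_i\le\Psi_i$, on $\mathcal T$ we have

$$\sum_jg_j\le2\bar\Psi/\lambda+4\sqrt{\operatorname{tr}\Gamma}+80\lambda\operatorname{tr}\Gamma.$$

Take expectations with $\lambda=1/(9\sqrt U)$ to get

$$\mathbb E\Big[1_{\mathcal T}\sum_jg_j\Big]\le42\sqrt U.\tag{8}$$

If $U=0$, then all $g_j$ vanish and (8) is trivial.

**Lower Bound.** Let $\Phi=\sum_j\|\Delta_j\|^2$ and

$$\zeta=\sum_j\langle d_j,\theta-m_{\rho_j}\rangle=\sum_{j=1}^J\langle u_j,\ m_{\rho_{j+1}}-m_{\rho_j}\rangle.$$

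Then

$$\sum_jg_j=\sum_j\langle d_j,\Delta_j\rangle+\zeta\ \ge\ \frac\Phi2-\sum_j\langle\Delta_j',\Delta_j\rangle-\frac12\sum_j\|e_j\|^2+\zeta.\tag{9}$$

We need second moments of $\Phi$ and $\zeta$. Let $0=w_0\le w_1\le\dots\le w_J$ be adapted to $(\mathcal H_j)$. Summation by parts and (L3) give the standard energy inequality (cf. [Gar73])

$$\mathbb E\sum_{j=1}^Jw_j\delta_{j+1}=\mathbb E\sum_{j=1}^J(w_j-w_{j-1})\sum_{l>j}\delta_l\le2\Lambda\,\mathbb Ew_J.$$

Taking $w_j=\sum_{l\le j}\|\Delta_l\|^2$ gives $\mathbb E\Phi^2\le64Q+4\Lambda Q\le8\Lambda Q$.

The second expression for $\zeta$ is a sum of martingale differences, and $u_j$ is supported on $[1,\rho_j]$. Taking $w_j=\max_{l\le j}\|u_l\|^2$ and using Doob's inequality gives $\mathbb E\zeta=0$ and $\mathbb E\zeta^2\le8\Lambda U$.

By (7) and Cauchy–Schwarz,

$$\mathbb E[1_{\mathcal T}\Phi]\ge Q-\sqrt Q,\qquad\mathbb E[1_{\mathcal T}\zeta]\ge-\sqrt U.$$

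Finally, $\sum_j\langle\Delta_j',\Delta_j\rangle$ is a sum of martingale differences with second moment at most $64Q$. Combining these bounds with (6), (8) and (9),

$$\tfrac12(Q-\sqrt Q)-8\sqrt Q-2-\sqrt U\le42\sqrt U.$$

By (6), this implies $Q\le139\sqrt Q+176$, and so $Q\le20000$. ∎

## G Proof of Theorem 1 and the Corollaries

The hypotheses give $N\le n$. By Lemmas 3 and 5, under every admissible law,

$$\mathbb P(\|y-\theta\|^2>\Lambda)\le3(72+20002k)/\Lambda\le1/4.$$

By Lemma 2(a), $y$ is an online function of $X$. Rounding it to $\mathcal X$ moves it by at most $1/2$. So for each admissible law, some $a\in\mathcal A$ fails with probability at most $1/4$.

As the admissible law varies, the vectors of failure probabilities form a convex subset of $[0,1]^{\mathcal A}$. Apply the minimax theorem to its closure. It shows that a map drawn from $p$ fails with probability at most $1/4$ under every admissible law.

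Now take the instance of Lemma 1. Call $X$ *hard* if the maps that fail on it have $p$-weight above $1/4$. Suppose the event $\mathcal E\cap\{X\text{ hard}\}$ had probability at least $\beta/2$. Conditioning on it would give an admissible law with failure probability above $1/4$, a contradiction. Hence, with probability at least $1-\beta$, the set $B$ of maps that do not fail has weight at least $3/4$.

Apply Fact 1 in each round with this same set $B$, and sum:

$$\|\hat\mu-\theta\|^2\le16\sum_{a\in B}p_a\|a(X)-\theta\|^2\le16(\sqrt\Lambda+1)^2.$$

In the original units, $\|\hat\mu-\mu\|\le4r(\sqrt\Lambda+1)+\alpha$. Since $b\ge n/(2N)$,

$$r^2=O\big(\alpha^2+\sigma^2\epsilon+\sigma^2k^2L/n\big).$$

As $\Lambda=O(k)$, the theorem follows.

Corollary 1 follows by substitution, with $k=1$ for its last claim. Corollary 2 uses $H^{1/k}\le e$ for $k=\lceil\log2H\rceil$. ∎

## References

- [AHJ+21] A. Acharya, A. Hashemi, P. Jain, S. Sanghavi, I. Dhillon, U. Topcu. Robust training in high dimensions via block coordinate geometric median descent. arXiv:2106.08882.
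- [Bir83] L. Birgé. Approximation dans les espaces métriques et théorie de l'estimation. *Z. Wahrsch. Verw. Gebiete*, 1983.
- [BMNSY18] R. Bassily, S. Moran, I. Nachum, J. Shafer, A. Yehudayoff. Learners that use little information. ALT 2018.
- [DKP20] I. Diakonikolas, D. Kane, A. Pensia. Outlier robust mean estimation with subgaussian rates via stability. NeurIPS 2020.
- [dlP99] V. de la Peña. A general class of exponential inequalities for martingales and ratios. *Ann. Probab.*, 1999.
- [Eld20] R. Eldan. Taming correlations through entropy-efficient measure decompositions with applications to mean-field approximation. *Probab. Theory Related Fields*, 2020.
- [EM22] A. El Alaoui, A. Montanari. An information-theoretic view of stochastic localization. *IEEE Trans. Inf. Theory*, 2022.
- [FHQR24] D. Foster, Y. Han, J. Qian, A. Rakhlin. Online estimation via offline estimation: an information-theoretic framework. NeurIPS 2024.
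- [Gar73] A. Garsia. *Martingale Inequalities*. Benjamin, 1973.
- [GSV05] D. Guo, S. Shamai, S. Verdú. Mutual information and minimum mean-square error in Gaussian channels. *IEEE Trans. Inf. Theory*, 2005.
- [KDXL24] D. Kane, I. Diakonikolas, H. Xiao, S. Liu. Online robust mean estimation. SODA 2024. arXiv:2310.15932.
- [LM19] G. Lugosi, S. Mendelson. Sub-Gaussian estimators of the mean of a random vector. *Ann. Statist.*, 2019.
- [Min15] S. Minsker. Geometric median and robust estimation in Banach spaces. *Bernoulli*, 2015.
- [RST15] A. Rakhlin, K. Sridharan, A. Tewari. Online learning via sequential complexities. *JMLR*, 2015.
- [RZ16] D. Russo, J. Zou. Controlling bias in adaptive data analysis using information theory. AISTATS 2016.
- [YB99] Y. Yang, A. Barron. Information-theoretic determination of minimax rates of convergence. *Ann. Statist.*, 1999.
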